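\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Almost Global Station Keeping through Beacon-referenced Cyclic Pursuit\\ with Unequal Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the global behavior of the beacon-referenced cyclic pursuit law of Galloway and Dey. For any number of agents and any generic planar formation, with speeds proportional to the desired distances from the beacon, we give weakly coupled parameters under which almost every initial state converges to the rotating formation without collision. The same parameters track a sufficiently slow beacon with bounded error. Equal speeds obstruct such a result: with three or more agents and a beacon term that dominates the attraction to the neighbor, an open set of initial states collides in finite time. For such gains and three or more agents, we determine exactly which formations can be made exponentially stable and almost globally attractive. For formations on a common circle about a fixed beacon, we show that the probability of failure can still be made arbitrarily small.
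\end{abstract}

\section{Introduction}

Earlier work on cyclic pursuit \cite{MBF,GJK} showed that a ring of agents, each watching only the next, can sustain collective circling. Galloway and Dey \cite{GD15} added a beacon term to the constant bearing (CB) law of \cite{WJK}, so that the center and size of the formation, as well as its shape, would be set by the designer and not by the initial state. They achieved this at the level of equilibria and analyzed the linearization for two agents. Their later papers treat the linearization for $n$ identical agents, spiraling solutions \cite{GD18}, and equilibria in three dimensions \cite{GD19}. These results leave open whether a collective released from an arbitrary state reaches its station. They also leave open whether the motion exists for all time, since the law is singular at collisions, which are set aside in \cite{GD18}.

The stability theory of related steering laws is also largely local. This includes the recent results of \cite{YYH1,YYH2} and the beacon law of \cite{CDGG}, for which global convergence is proved for a single vehicle. Circular formations have been stabilized by other controllers that regulate speed \cite{EM,ZLS}. Concentric circling with nonidentical constant speeds was studied in \cite{Sey,Sun}, with controllers that use relative headings or positions.

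In this paper we keep the steering law of \cite{GD15} unchanged, but allow the speeds and gains that appear in it to differ between agents. We prove the following.
\begin{enumerate}
\item Consider a formation of $n\ge2$ points in which consecutive points lie at different distances from the beacon, and at most one line of sight is tangent to the orbit of the agent being watched. With speeds proportional to these distances and suitable parameters, almost every initial state converges to this formation without collision (Theorem~\ref{thm:main}). The theorem includes an error bound for a slowly moving beacon, a case proposed for future work in \cite{GD15}.
\item Let $n\ge3$ and let the gains be \emph{beacon-led}, as defined in \eqref{eq:led}. If two consecutive agents have the same speed, an open set of initial states collides in finite time (Proposition~\ref{prop:collide}). For such gains the two conditions in item~1 are necessary as well as sufficient for almost global convergence with exponential stability (Theorem~\ref{thm:iff}).
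\item For equal speeds, a fixed beacon and any prescribed spacing on a circle, the probability of convergence can be made arbitrarily close to one, for any given absolutely continuous distribution of initial states (Theorem~\ref{thm:equal}).
\end{enumerate}
To our knowledge, item~1 is the first global convergence theorem for this law. Item~2 shows that the equal-speed assumption of \cite{GD15,GD18} rules out such a theorem over a large range of gains. Our designs use weak coupling, with one link weaker than the rest. The parameters are explicit apart from one small number, whose admissible size depends on the formation and is not estimated here.

The proofs draw on phase reduction \cite{HI} and chain recurrence \cite{Conley,Benaim}. The use of phase volume to exclude collisions follows an idea from celestial mechanics \cite{Saari}, and the moving-beacon statement is an almost global input-to-state estimate of the kind studied in \cite{AP}. The difficulty specific to this law is its line-of-sight rate term. That term is unbounded however small its coefficient, so weak coupling is not a regular perturbation.

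\section{Modeling the interaction}

\subsection{Agents and beacon}
We identify the plane with $\mathbb C$, write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and take indices modulo $n\ge2$. Agent $j$ has constant speed $\nu_j>0$, heading $h_j$, steering control $u_j$, and position $r_j$ relative to the beacon. Thus
\begin{equation}\label{eq:model}
\dot r_j=\nu_je^{\ii h_j}-v(t),\qquad \dot h_j=\nu_ju_j ,
\end{equation}
where the beacon velocity $v$ is bounded and continuous. A fixed beacon has $v\equiv0$.

\subsection{Shape variables and formations}
Agent $j$ attends to the beacon and to agent $j+1$; we call the latter relation \emph{link $j$}. Put
\[
z_j=r_{j+1}-r_j=\rho_je^{\ii\phi_j},\qquad \psi_j=\arg r_j,\qquad
\kappa_j=\phi_j-h_j,\qquad \kappa_{jb}=\psi_j+\pi-h_j .
\]
The angles $\kappa_j$ and $\kappa_{jb}$ are the bearings of the neighbor and of the beacon. The line of sight rotates at the rate
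\begin{equation}\label{eq:los}
\dot\phi_j=\frac{\nu_j\sin(\phi_j-h_j)-\nu_{j+1}\sin(\phi_j-h_{j+1})}{\rho_j}.
\end{equation}
The state space $\mathcal M\subset(\mathbb C\times S^1)^n$ is given by $r_j\ne0$ and $z_j\ne0$ for all $j$. ``Null'' and ``almost every'' refer to Lebesgue measure. For a fixed beacon, the closed loop defined below commutes with rotations about the beacon, and the quotient system is the \emph{shape dynamics}.

A \emph{formation} is a list $p=(p_1,\dots,p_n)$ of distinct nonzero points. We set $R_j=|p_j|$ and
\[
\Gamma_p=\{\,r_j=e^{\ii s}p_j,\ h_j=\psi_j+\pi/2\text{ for all }j\ :\ s\in\mathbb R\,\}.
\]
Rigid circling along $\Gamma_p$ requires speeds proportional to the $R_j$. Whenever a formation is prescribed we choose the unit of time so that $\nu_j=R_j$. Clockwise circling is obtained by reflection. Link $j$ of $p$ is called \emph{tangent} if $\langle p_{j+1},p_{j+1}-p_j\rangle=0$.

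\section{The beacon-referenced CB pursuit law}

The law of \cite{GD15} has a weight $\lambda\in(0,1)$, gains $\mu_j,\mu_j^b>0$, and angles $\alpha_j,\alpha_{jb}$. With $N=1-\lambda$ it reads
\begin{equation}\label{eq:law}
\dot h_j=a_j+N\dot\phi_j,\qquad
a_j=\nu_j\big[\lambda\mu_j^b\sin(\kappa_{jb}-\alpha_{jb})+N\mu_j\sin(\kappa_j-\alpha_j)\big].
\end{equation}
Both $|a_j|$ and $|\partial a_j/\partial h_j|$ are at most $M=\max_j\nu_j(\lambda\mu_j^b+N\mu_j)$. We call the parameters \emph{beacon-led} if
\begin{equation}\label{eq:led}
\lambda\mu_j^b>(1-\lambda)\mu_j\cos\alpha_j,\qquad j=1,\dots,n.
\end{equation}

We say that the law \emph{keeps station on $p$ almost globally} if, for a fixed beacon, $\Gamma_p$ is an exponentially stable equilibrium of the shape dynamics, and the solution from almost every initial state exists for all $t\ge0$ and converges to $\Gamma_p$. The relevant conditions on $p$ turn out to be these:
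\begin{itemize}
\item[(F1)] $R_j\ne R_{j+1}$ for every $j$.
\item[(F2)] At most one link is tangent.
\end{itemize}
They hold on an open set of formations of full measure.

\begin{remark}
With the common gain $\mu_j=\mu_j^b=\mu$ of \cite{GD15}, condition \eqref{eq:led} holds for every $\lambda>1/2$. It also holds for $\lambda=1/2$ when no $\alpha_j$ is zero, as in both experiments of that paper.
\end{remark}

\section{Collisions}

In this section we examine whether solutions stay in $\mathcal M$. No formation is prescribed.

\subsection{Well-separated speeds}
Suppose that consecutive speeds differ and that
\begin{equation}\label{eq:sep}
NK<1,\qquad K=\max_j\frac{\nu_j+\nu_{j+1}}{|\nu_j-\nu_{j+1}|}.
\end{equation}
Since $|\dot z_j|\ge|\nu_j-\nu_{j+1}|$, the angle $\gamma_j=\arg\dot z_j$ is defined, and
\[
|\dot\gamma_j|\le\frac{\nu_j|\dot h_j|+\nu_{j+1}|\dot h_{j+1}|}{|\nu_j-\nu_{j+1}|}.
\]
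Let $\chi_j\in[0,\pi]$ be the unsigned angle between $z_j$ and $\dot z_j$. It is locally Lipschitz in $t$. The identity $\dot\phi_j=|\dot z_j|\sin(\gamma_j-\phi_j)/\rho_j$ says that $z_j$ always turns toward $\dot z_j$, and does not turn when $\chi_j\in\{0,\pi\}$. Hence $\dot\chi_j\le-|\dot\phi_j|+|\dot\gamma_j|$ for almost every $t$.

Integrate over an interval $[s,t]$ on which the solution exists, and put $I=\max_j\int_s^t|\dot\phi_j|$. By \eqref{eq:law} we get $I\le\pi+K(M(t-s)+NI)$, that is,
\begin{equation}\label{eq:tv}
\int_s^t|\dot\phi_j|\le\frac{\pi+KM(t-s)}{1-NK},\qquad j=1,\dots,n.
\end{equation}
This bound does not depend on how closely the agents approach each other. It leads to the following result.

\begin{proposition}\label{prop:null}
Assume \eqref{eq:sep}. For any gains and angles and any given $v$, the solution from almost every initial state exists for all $t\ge0$, and along it no agent meets the beacon or another agent.
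\end{proposition}

\begin{proof}
Let $\Phi_t$ be the solution map from time $0$. Consider a solution with finite maximal time $T$. Its positions converge as $t\to T$, and by \eqref{eq:tv} so do its headings. The limit is outside $\mathcal M$. Let $J=\{j:z_j(T)=0\}$; if $J$ is empty, then some $r_j(T)=0$. For $j\in J$,
\[
\rho_j(t)=(T-t)\big(|\dot z_j(T)|+o(1)\big),\qquad |\dot z_j(T)|\ge|\nu_j-\nu_{j+1}|.
\]
By \eqref{eq:los}, the divergence of the vector field satisfies
$\sum_j\partial\dot h_j/\partial h_j\ge-nM-N\sum_j\nu_j/\rho_j$.
Fix $\theta\in(NK,1)$. Liouville's formula gives a constant $c>0$, depending on the solution, such that
\begin{equation}\label{eq:jac}
\det D\Phi_t\ge c\,(T-t)^q\quad(0\le t<T),\qquad
q=\theta\sum_{j\in J}\frac{\nu_j}{\nu_j+\nu_{j+1}}.
\end{equation}
Put $\ell=\max\{1,\min(|J|,n-1)\}$. Then $q<2\ell-1$. Indeed, $q<\ell$ if $|J|<n$; $q<n\le2n-3$ if $|J|=n\ge3$; and $q=\theta$ if $|J|=n=2$.

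Fix $J$ and an integer $m$. Let $Z$ be the set of initial states with this $J$ for which all $|r_j(0)|\le m$, $1/m\le T\le m$, and \eqref{eq:jac} holds with $c=1/m$. For small $\tau>0$, split $Z$ into at most $m/\tau$ pieces according to the integer $k\ge0$ with $T\in[(k+1)\tau,(k+2)\tau)$. The map $\Phi_{k\tau}$ is injective on the $k$-th piece and has Jacobian at least $\tau^q/m$ there. The image lies in a fixed bounded set and satisfies $\rho_j=O(\tau)$ for $j\in J$, or $\min_j|r_j|=O(\tau)$ if $J$ is empty. Any $n-1$ of the $z_j$ are independent complex coordinates, so the image has volume $O(\tau^{2\ell})$. Thus $Z$ has measure $O(\tau^{2\ell-1-q})$, which tends to zero with $\tau$. Countably many such sets cover all initial states with $T<\infty$.

Finally, a meeting of two nonconsecutive agents defines a submanifold of codimension two in $[0,\infty)\times\mathcal M$. Tracing it back to time $0$ is a $C^1$ map from dimension $3n-1$ to dimension $3n$, whose image is null.
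\end{proof}

\subsection{Equal or nearly equal speeds}
When \eqref{eq:sep} fails, collisions can occur robustly in two ways. One is the tail chase familiar from proportional navigation \cite{Guelman}. The other occurs at equal speeds, where the pursuer closes from the side and the two paths meet tangentially.

\begin{proposition}\label{prop:collide}
Let $n\ge3$ and let the beacon be fixed. Suppose that for some $j$ either
\begin{itemize}
\item[(a)] $\lambda\nu_j<\nu_{j+1}<\nu_j$, or
\item[(b)] $\nu_j=\nu_{j+1}$ and $\lambda\mu_j^b>N\mu_j\cos\alpha_j$.
\end{itemize}
Then $\rho_j$ reaches zero in finite time from a nonempty open set of initial states.
\end{proposition}

\begin{proof}
Write $\rho=\rho_j$ and $\omega=\dot\phi_j$.

(a) Start with all other link lengths and all distances to the beacon greater than $1$. They exceed $1/2$ for a fixed time, during which $\dot h_{j+1}$ is bounded. Put $\kappa'=\phi_j-h_{j+1}$ and $\sigma=\rho\omega=\nu_j\sin\kappa_j-\nu_{j+1}\sin\kappa'$. Then $\dot\kappa_j=\lambda\omega+O(1)$ and $\dot\kappa'=\omega+O(1)$, so
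\[
\dot\sigma=(\lambda\nu_j\cos\kappa_j-\nu_{j+1}\cos\kappa')\,\omega+O(1),\qquad
\dot\rho=\nu_{j+1}\cos\kappa'-\nu_j\cos\kappa_j .
\]
There are $\eta,c,C>0$ such that, while $|\kappa_j|,|\kappa'|\le\eta$, we have $\dot\rho\le-c$ and $\frac{d}{dt}|\sigma|\le-c|\omega|+C$. This phase lasts at most $\rho(0)/c$, and during it $c\int|\omega|\le|\sigma(0)|+C\rho(0)/c$. If $\rho$, $\kappa_j$ and $\kappa'$ are initially small enough, the two angles cannot reach $\pm\eta$. The phase therefore ends with $\rho=0$.

(b) Scale time so that $\nu_j=\nu_{j+1}=1$, and set
\[
a^\circ=\lambda\mu_j^b-N\mu_j\cos\alpha_j>0,\qquad
\omega^\circ=\frac{12a^\circ}{18-11N},\qquad
u^\circ=a^\circ+\tfrac56N\omega^\circ .
\]
We first build a reference configuration. Give agents $j$ and $j+1$ the same nonzero position and the same heading, with $\kappa_{jb}=\alpha_{jb}+\pi/2$. At this pose, $\kappa_j=-\pi/2$ gives $a_j=a^\circ$. Place agent $j+2$ straight ahead at a small distance $l$. As its heading varies, $a_{j+1}$ does not change, while $\dot\phi_{j+1}$ sweeps $[-\nu_{j+2}/l,\nu_{j+2}/l]$. We can therefore arrange $\dot h_{j+1}=u^\circ$. Put any remaining agents at other distinct nonzero points.

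For nearby states in $\mathcal M$ define
\[
\delta=h_{j+1}-h_j,\qquad V=2\sin(\delta/2),\qquad x=\kappa_j+\frac\pi2-\frac\delta2,\qquad Y=\frac{V^2}{\rho},
\]
and restrict to $0<\delta<\pi$ and $|x|<\pi/2$. From $\dot z_j/z_j=(V/\rho)e^{\ii(\pi-x)}$ we obtain
\[
\dot\rho=-V\cos x,\quad \omega=\frac{V\sin x}{\rho},\quad
\dot\delta=\dot h_{j+1}-a_j-N\omega,\quad
\dot x=\omega-\dot h_{j+1}+\frac{\dot\delta}2 .
\]
Let a prime denote differentiation with respect to $-\log\rho$. Then
\begin{equation}\label{eq:blow}
Y'=Y+\frac{2\dot V}{\cos x},\qquad
\omega'=\omega+\dot x+\frac{\omega\dot V}{Y\cos x}.
\end{equation}
Suppose $(Y,\omega)$ stays in a compact subset of $\{Y>0\}$ and the state tends to the reference configuration. Then $V=\sqrt{Y\rho}\to0$ and $\sin x=\omega V/Y\to0$. Hence $\kappa_j\to-\pi/2$, $a_j\to a^\circ$ and $\dot h_{j+1}\to u^\circ$. The right sides of \eqref{eq:blow} converge uniformly to those of
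\[
Y'=Y-2D,\qquad \omega'=2\omega-u^\circ-\frac D2-\frac{\omega D}{Y},\qquad
\text{where }D=a^\circ-u^\circ+N\omega .
\]
This planar system has an equilibrium at $(Y,\omega)=(N\omega^\circ/3,\omega^\circ)$, with Jacobian
\[
\begin{pmatrix}1&-2N\\ 3/(2N)&-(3+N)/2\end{pmatrix}.
\]
The trace is $-(1+N)/2$ and the determinant is $(3-N)/2$, so the equilibrium is a sink. Choose a filled ellipse $\mathcal E\subset\{Y>0\}$ around it on whose boundary the planar field points strictly inward. The same is true of \eqref{eq:blow} for states in a small neighborhood $\mathcal O$ of the reference configuration.

While the state is in $\mathcal O$ and $(Y,\omega)\in\mathcal E$, the restrictions on $\delta$ and $x$ persist, all positions and headings change at bounded rates, and $\dot\rho\le-c\sqrt\rho$. Start close enough to the reference configuration, with $(Y,\omega)$ in the interior of $\mathcal E$. Then $\rho$ vanishes within time $O(\sqrt{\rho(0)})$, before the state can leave $\mathcal O$. These initial states form an open set. It is nonempty because any such $(Y,\omega)$ and any small $\rho$ determine $\delta$ and $x$, and hence a pose for agent $j$.
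\end{proof}

\begin{remark}
On a link with $\nu_{j+1}<\nu_j$, part (a) shows that almost sure collision avoidance for $n\ge3$ requires $N\le(\nu_j-\nu_{j+1})/\nu_j$. This is within a factor of two of what \eqref{eq:sep} asks of that link. Every ring with unequal speeds has such a link, so taking $\lambda$ close to $1$ is unavoidable when the speeds are nearly equal.
\end{remark}

\section{Relative equilibria and their local stability}\label{sec:design}

\subsection{Choosing the parameters}
Let $p$ satisfy (F2), and relabel cyclically so that links $1,\dots,n-1$ are not tangent. A star denotes a value on $\Gamma_p$. Fix $\alpha_0\in(0,\pi/2)$ and $c_1,\dots,c_{n-1}>0$. For small $\eps>0$ put $c_n=\eps$ and
\begin{equation}\label{eq:design}
\begin{gathered}
\lambda=1-\eps^2,\qquad \alpha_{jb}=\alpha_0,\qquad
\mu_j^b=\frac1{R_j\cos\alpha_0},\qquad \mu_j=\frac{c_j}{\eps R_j},\\
\alpha_j=\begin{cases}\kappa_j^*&\text{if }\langle p_{j+1},p_{j+1}-p_j\rangle\ge0,\\ \kappa_j^*+\pi&\text{otherwise.}\end{cases}
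\end{gathered}
\end{equation}
These parameters are beacon-led for small $\eps$. With $b=\tan\alpha_0$ and $B(\kappa)=\sin\kappa-b\cos\kappa$, the law becomes
\begin{equation}\label{eq:w}
\dot h_j=B(\kappa_{jb})+w_j,\qquad
w_j=\eps c_j\sin(\kappa_j-\alpha_j)+\eps^2\big(\dot\phi_j-B(\kappa_{jb})\big).
\end{equation}
On $\Gamma_p$ we have $\dot\phi_j=B(\kappa_{jb})=1$ and $w_j=0$. So $\Gamma_p$ is a relative equilibrium when $v\equiv0$.

From now on we assume $|v|\le\eps^2$. Positive constants $c,C$, and those implied by $O(\cdot)$, do not depend on $\eps$ or $v$.

\subsection{Amplitude and phase variables}
Let $\varrho_j=|r_j|/R_j$. For a fixed beacon,
\begin{equation}\label{eq:polar}
\dot\varrho_j=-\cos\kappa_{jb},\qquad
\dot\psi_j=\frac{\sin\kappa_{jb}}{\varrho_j},\qquad
\dot\kappa_{jb}=\frac{\sin\kappa_{jb}}{\varrho_j}-B(\kappa_{jb})-w_j .
\end{equation}
An uncoupled agent has two circular orbits, $\varrho_j=1$ and $\kappa_{jb}=\pm\pi/2$. Near either one we use the coordinates $\xi_j=(y_j,\beta_j)$ and $\vartheta_j$ defined by
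\[
\varrho_j=1+y_j,\qquad \kappa_{jb}=\pm(\pi/2+\beta_j),\qquad \vartheta_j=h_j-by_j-\pi/2 .
\]
They satisfy
\begin{equation}\label{eq:amp}
\dot y_j=\sin\beta_j,\qquad
\dot\beta_j=-\frac{y_j\cos\beta_j}{1+y_j}\mp(b\sin\beta_j+w_j),\qquad
\dot\vartheta_j=\pm\cos\beta_j+w_j .
\end{equation}
Beacon motion adds $-v/r_j$ to the derivative of $\log r_j$. It therefore adds to \eqref{eq:amp} terms that are $O(|v|)$ together with their first derivatives in the state.

The linear part of the $\xi_j$-equation is $A_\pm=\left(\begin{smallmatrix}0&1\\-1&\mp b\end{smallmatrix}\right)$, and both $A_+$ and $-A_-$ are Hurwitz. Let $A$ be block diagonal with $n$ blocks $A_+$, and let $P_0>0$ solve $P_0A+A^TP_0=-I$.

Now take the upper sign for every agent and put $X_j=\vartheta_{j+1}-\vartheta_j$. The shape is described by $\xi=(\xi_1,\dots,\xi_n)$ and $X=(X_1,\dots,X_{n-1})$, with $X_n=-\sum_{j<n}X_j$. At $\xi=0$ we have $\vartheta_j=\psi_j$ and
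\begin{equation}\label{eq:slope}
\kappa_j=\arg(R_{j+1}e^{\ii X_j}-R_j)-\frac\pi2,\qquad
\frac{d\kappa_j}{dX_j}=\frac{\langle r_{j+1},z_j\rangle}{\rho_j^2}.
\end{equation}
Using this expression for $\kappa_j$, define $f_n=0$ and, for $j<n$,
\[
f_j(X_j)=c_j\sin(\kappa_j-\alpha_j),\qquad g_j(X)=f_{j+1}(X_{j+1})-f_j(X_j).
\]
By the choice of $\alpha_j$, we have $f_j(X_j^*)=0$ and $f_j'(X_j^*)>0$ for $j<n$. The matrix $Dg$ is triangular with diagonal entries $-f_j'$, so $Dg(X^*)$ is Hurwitz.

Wherever all $\rho_j$ are bounded away from zero, $w_j=\eps W_j(\xi,X,\eps)$ with $W_j$ smooth and
\begin{equation}\label{eq:W}
W_j(0,X,0)=f_j(X_j),\qquad W_j(0,X^*,\eps)=0,\qquad W_n(\xi,X,0)=0 .
\end{equation}
These facts give a region of attraction that does not shrink with $\eps$.

\begin{proposition}\label{prop:local}
Let $p$ satisfy (F2), and put $E=|\xi|+|X-X^*|$. There is a neighborhood $\mathcal U$ of $(0,X^*)$, independent of $\eps$, which is forward invariant for all small $\eps$. A solution that lies in $\mathcal U$ at time $t_0$ satisfies
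\[
E(t)\le Ce^{-c\eps(t-t_0)}E(t_0)+C\eps^{-1}\sup_{[t_0,t]}|v|,\qquad t\ge t_0 .
\]
\end{proposition}

\begin{proof}
Let $\tilde X=X-X^*$, let $P>0$ solve $PDg(X^*)+Dg(X^*)^TP=-I$, and put $U=\xi^TP_0\xi+\tilde X^TP\tilde X$. By \eqref{eq:amp} and \eqref{eq:W},
\begin{align*}
\dot\xi&=A\xi+O(|\xi|^2+\eps E+|v|),\\
\dot{\tilde X}&=\eps Dg(X^*)\tilde X+O\big(|\xi|^2+\eps|\xi|+\eps(\eps+E)|\tilde X|+|v|\big).
\end{align*}
Use $\eps|\xi||\tilde X|\le\eps^{1/2}|\xi|^2+\eps^{3/2}|\tilde X|^2$. For $E$ and $\eps$ below fixed thresholds we obtain
\[
\dot U\le-\tfrac12\big(|\xi|^2+\eps|\tilde X|^2\big)+CE|v|\le-c\eps U+C\sqrt U\,|v| .
\]
Since $|v|\le\eps^2$, a fixed small sublevel set of $U$ is forward invariant. The estimate follows by integration.
\end{proof}

\section{Global stability analysis for the $n$-agent system}

\subsection{Two tools}
A point is \emph{chain recurrent} for a flow $\Psi$ on a compact metric space if, for all $T,\delta>0$, it can be joined to itself by finitely many orbit segments of duration at least $T$ with jumps smaller than $\delta$. Let $\mathcal R$ be the set of such points. We use two standard facts; see \cite{Conley} and \cite[Sections 5 and 6]{Benaim}.
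\begin{itemize}
\item[(R1)] Every point of $\mathcal R$ is chain recurrent for the flow restricted to $\mathcal R$.
\item[(R2)] Let $\mathcal Y$ be compact and invariant. If a continuous function takes finitely many values on $\mathcal Y$ and increases strictly along all orbits outside $\mathcal Y$, then $\mathcal R\subset\mathcal Y$.
\end{itemize}
The next two lemmas are also standard in substance. We prove them in the form needed.

\begin{lemma}\label{lem:chain}
Suppose $\mathcal R$ is finite. For every $\eta>0$ there is $\delta>0$ such that any continuous curve with $\dist(x(t+s),\Psi_sx(t))\le\delta$ for all $t\ge0$ and $s\in[0,1]$ eventually stays within $\eta$ of a single point of $\mathcal R$.
\end{lemma}

\begin{proof}
We may assume that the closed $\eta$-balls about the points of $\mathcal R$ are disjoint. If the claim fails, there are curves $x_k$ with errors $\delta_k\to0$, each having an $\omega$-limit point at distance at least $\eta$ from $\mathcal R$. Along a subsequence these points converge to some $\bar x\notin\mathcal R$. Fix $T$. For large $k$, the curve $x_k$ is uniformly close to an orbit on every interval of length at most $2T$. It also passes close to $\bar x$ at two times more than $T$ apart. Cutting the interval between them into pieces of length between $T$ and $2T$ gives chains from $\bar x$ to itself with arbitrarily small jumps. So $\bar x\in\mathcal R$, a contradiction.
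\end{proof}

\begin{lemma}\label{lem:cone}
Let $Z\subset\mathbb R^m$ be a measurable set of states at time $t_0$ whose solutions exist for $t\ge t_0$. Let $Q$ be a quadratic form that takes a positive value, and let $k>0$. Suppose that for the difference $\Delta(t)$ of any two of these solutions, $Q(\Delta)$ is bounded above, and $\frac d{dt}Q(\Delta)\ge kQ(\Delta)$ whenever $Q(\Delta)>0$. Then $Z$ is null.
\end{lemma}

\begin{proof}
A positive value of $Q(\Delta(t_0))$ would grow without bound. So $Z$ meets each line in a fixed direction of positivity of $Q$ at most once, and Fubini's theorem applies.
\end{proof}

\subsection{Two limiting flows}\label{sec:flows}
We first consider one agent and drop its index. The variable $\zeta=\varrho e^{\ii\kappa_b}=-re^{-\ii h}/R$ satisfies
\begin{equation}\label{eq:zeta}
\dot\zeta=F(\zeta)-\ii w\zeta+ve^{-\ii h}/R,\qquad F(\zeta)=-1-\ii B(\arg\zeta)\,\zeta .
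\end{equation}
The field $F$ is Lipschitz on $\mathbb C$. Identify $\mathbb C$ with the open unit disc by $\zeta\mapsto\zeta/(1+|\zeta|)$. In the variable $q=1/\varrho$, the equation $\dot\zeta=F(\zeta)$ reads
\[
\dot q=q^2\cos\kappa_b,\qquad \dot\kappa_b=q\sin\kappa_b-B(\kappa_b).
\]
So it extends to a Lipschitz field on the closed disc. The boundary circle is invariant, and on it the flow runs along both arcs from $\kappa_b=\alpha_0+\pi$ to $\kappa_b=\alpha_0$.

Let $L=\varrho e^{-\varrho}\sin\kappa_b$, extended continuously by zero to the boundary. (A similar quantity is conserved in mutual motion camouflage \cite{MK}.) Along the flow of $F$,
\[
\dot L=b\,\varrho e^{-\varrho}\cos^2\kappa_b\ge0 .
\]
On the imaginary axis $\operatorname{Re}F=|\zeta|-1$. Hence $L$ increases strictly along every orbit in $\mathbb C$ other than the equilibria $\pm\ii$. By (R2) and then (R1), the chain recurrent set consists of $\pm\ii$ and the two boundary equilibria.

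The second flow is $dX/ds=g(X)$, under (F1) and (F2). Each $f_j$ with $j<n$ is then smooth on the whole circle. It vanishes exactly when $r_{j+1}$ lies on the line through $r_j$ with bearing $\kappa_j^*$. Since link $j$ is not tangent, this line crosses the circle of radius $R_{j+1}$ transversally at two points. By \eqref{eq:slope}, $f_j$ has exactly two zeros, both simple. Its slope is positive at $X_j^*$ and negative at the other zero.

The last coordinate obeys the closed equation $dX_{n-1}/ds=-f_{n-1}(X_{n-1})$, so $f_{n-1}=0$ on the chain recurrent set. By (R1) we may restrict to the invariant set $\{f_{n-1}=0\}$ and repeat the argument for $X_{n-2}$, and so on. The chain recurrent set therefore consists of the $2^{n-1}$ zeros of $g$. All are hyperbolic, and all except $X^*$ have a positive eigenvalue.

\subsection{Almost global station keeping}

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $p$ satisfy (F1) and (F2), and use the speeds $\nu_j=R_j$ and the parameters \eqref{eq:design}. There are $\eps_0,C>0$ such that the following holds for every $\eps\in(0,\eps_0)$ and every continuous $v$ with $|v|\le\eps^2$. For almost every initial state the solution exists for all $t\ge0$, no agent meets the beacon or another agent, and
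\[
\limsup_{t\to\infty}\ \dist\big((r(t),h(t)),\Gamma_p\big)\le\frac C\eps\,\limsup_{t\to\infty}|v(t)| .
\]
For a fixed beacon, the law keeps station on $p$ almost globally.
\end{theorem}

\begin{proof}
We choose a small $\eta>0$ first, and then $\eps_0$. For small $\eps$ condition \eqref{eq:sep} holds. By Proposition~\ref{prop:null} it suffices to consider solutions that exist for all time and are free of collisions. By Proposition~\ref{prop:local} it suffices to show that almost all of them enter $\mathcal U$.

\medskip\noindent\emph{Step 1: each agent settles into one of three regimes.}
The constant $M$ is bounded uniformly in $\eps$, so \eqref{eq:tv} and \eqref{eq:w} give $\int_t^{t+1}|w_j|\le C\eps$ for every solution and every $t$. The map onto the disc commutes with rotations and has bounded derivative. Hence the last two terms of \eqref{eq:zeta} have size $O(|w_j|+|v|)$ on the disc. By Gronwall's inequality, Lemma~\ref{lem:chain} applies with $\delta=O(\eps)$.

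An agent cannot stay near the boundary point $\kappa_{jb}=\alpha_0$, because $\dot\varrho_j\le-c$ there. So each agent is, for all large $t$, of one of the following types:
\begin{itemize}
\item[$(+)$] $|\xi_j|\le\eta$ in the coordinates with the upper sign;
\item[$(-)$] $|\xi_j|\le\eta$ in the coordinates with the lower sign;
\item[$(\infty)$] $\varrho_j\ge1/\eta$ and $|\xi_j|\le\eta$, where now $\xi_j=\kappa_{jb}-\alpha_0-\pi$.
\end{itemize}
For types $(\pm)$ we have $|r_j|=R_j(1+O(\eta))$. For type $(\infty)$, integrating $\dot\varrho_j$ gives $|r_j|=R_j\,t\,(\cos\alpha_0+O(\eta+\eps))$ for large $t$. For every combination of types, (F1) therefore implies that eventually
\begin{equation}\label{eq:apart}
\big|\log|r_{j+1}/r_j|\big|\ge\sigma:=\tfrac12\min_k|\log(R_{k+1}/R_k)|>0\qquad\text{for all }j .
\end{equation}

\noindent\emph{Step 2: types $(-)$ and $(\infty)$ occur only on a null set.}
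Fix an integer $t_0$ and an assignment of types, not all $(+)$. Let $Z$ be the set of states at time $t_0$ whose solutions have these types and satisfy \eqref{eq:apart} for all $t\ge t_0$. Use the coordinates $(\xi_j,\vartheta_j)$ for types $(\pm)$ and $(\xi_j,\log\varrho_j,\psi_j)$ for type $(\infty)$, with angles lifted to $\mathbb R$. For type $(\infty)$ we have $-B(\kappa_{jb})=\sin\xi_j/\cos\alpha_0$.

Consider the larger region in which $\eta$ is replaced by a fixed multiple of $\eta$, and $\sigma$ by $\sigma/2$. There $\rho_j\ge c\max(|r_j|,|r_{j+1}|)$, and the $|r_j|$ are bounded below. The functions $\log r_j$ and $h_j$ have bounded derivatives in our coordinates, and hence so do $\kappa_j$ and $\dot\phi_j$. By \eqref{eq:w}--\eqref{eq:amp}, the Jacobian of the system is $\Lambda+O(\eta+\eps)$ uniformly on the region. Here $\Lambda$ is block diagonal, with blocks $A_+$, $A_-$ or $\sec\alpha_0$ for the $\xi_j$, and zeros for the remaining coordinates.

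Split the difference of two solutions as $\Delta=(\Delta^u,\Delta^0)$, where $\Delta^u$ collects the $\xi_j$ of types $(-)$ and $(\infty)$. Choose inner products, depending only on $\Lambda$, for which $\langle\Lambda\Delta^u,\Delta^u\rangle\ge c|\Delta^u|^2$ and $\langle\Lambda\Delta^0,\Delta^0\rangle\le0$. The form $Q=|\Delta^u|^2-|\Delta^0|^2$ is bounded above along pairs of solutions from $Z$. When $Q>0$ we have $|\Delta|\le C|\Delta^u|=O(\eta)$, so the segment between the two states lies in the larger region. Thus
\[
\dot Q\ge2c|\Delta^u|^2-C(\eta+\eps)|\Delta^u|^2\ge cQ .
\]
By Lemma~\ref{lem:cone}, $Z$ is null, and so is its preimage at time $0$. There are only countably many choices of $t_0$ and of types.

\medskip\noindent\emph{Step 3: the phases select the formation.}
Now suppose that all agents are of type $(+)$. By \eqref{eq:apart} the $\rho_j$ are eventually bounded below, so $w_j=O(\eps)$. Since $A$ is Hurwitz and $\eta$ is small, eventually $|\xi|\le C_0\eps$, with $C_0$ independent of the solution. Then \eqref{eq:amp} and \eqref{eq:W} give
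\[
\dot X=\eps\big(g(X)+O(\eps)\big).
\]
Apply Lemma~\ref{lem:chain} in the time $s=\eps t$. Eventually $|X-\bar X|\le\eta$ for a single zero $\bar X$ of $g$. If $\bar X=X^*$, the solution enters $\mathcal U$.

Let $\bar X\ne X^*$ and $G=Dg(\bar X)$. Take a positive Lyapunov form on the unstable subspace of $G$ and a negative one on the stable subspace. This gives a symmetric $P$ with a positive direction and $PG+G^TP\ge I$. For two solutions in the convex set $\{|\xi|\le C_0\eps,\ |X-\bar X|\le\eta,\ \vartheta_n\in\mathbb R\}$, equations \eqref{eq:amp} and \eqref{eq:W} give
\begin{align*}
\Delta\dot\xi&=A\,\Delta\xi+O(\eps|\Delta|),\\
\Delta\dot X&=\eps G\,\Delta X+O\big(\eps|\Delta\xi|+\eps(\eta+\eps)|\Delta|\big),\\
\Delta\dot\vartheta_n&=O\big(\eps|\Delta\xi|+\eps^2|\Delta|\big).
\end{align*}
The form $Q=\Delta X^TP\Delta X-\Delta\xi^TP_0\Delta\xi-(\Delta\vartheta_n)^2$ is bounded above there. When $Q>0$ we have $|\Delta|\le C|\Delta X|$, and so
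\[
\dot Q\ge\eps|\Delta X|^2+|\Delta\xi|^2-C\eps|\Delta\xi||\Delta X|-C\eps(\eta+\eps)|\Delta X|^2
\ge\frac\eps2|\Delta X|^2\ge c\eps Q .
\]
By Lemma~\ref{lem:cone}, the solutions that stay in this set after a given integer time come from a null set of initial states. A countable union over these times and over $\bar X$ completes the proof.
\end{proof}

Combining this with Proposition~\ref{prop:collide} gives an exact characterization.

\begin{theorem}\label{thm:iff}
Let $n\ge3$ and let $p$ be a formation. There exist beacon-led parameters for which \eqref{eq:law} keeps station on $p$ almost globally if and only if $p$ satisfies (F1) and (F2).
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If (F1) fails, two consecutive speeds agree, and Proposition~\ref{prop:collide}(b) gives an open set of collisions.

Suppose links $j<k$ are both tangent, and that $\Gamma_p$ is a relative equilibrium for some parameters. Starting on $\Gamma_p$, rotate the positions and headings of agents $j+1,\dots,k$ about the beacon through a small angle $s$. Every agent still has velocity $\ii$ times its position, so all line-of-sight rates remain equal to $1$. The only bearings that change are $\kappa_j$ and $\kappa_k$, and by \eqref{eq:slope} they change by $O(s^2)$. The shape vector field is thus $O(s^2)$ along a curve with nonzero tangent in shape space. Its Jacobian at $\Gamma_p$ is singular, which excludes exponential stability.
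\end{proof}

\begin{remark}
A formation on a common circle about the beacon has no tangent links. An arbitrarily small change of its radii, and hence of the speeds, therefore brings it within the scope of Theorem~\ref{thm:main}, with the angular spacing unchanged.
\end{remark}

\section{The equal-speed system}

We now return to exactly equal speeds and a fixed beacon. Let all $R_j=1$. For $X_j\in(0,2\pi)$, formula \eqref{eq:slope} gives $\kappa_j=X_j/2$, and so $f_j(X_j)=c_j\sin\big((X_j-X_j^*)/2\big)$ for $j<n$. Choose the constants so that
\begin{equation}\label{eq:hier}
c_{j+1}<c_j\sin(X_j^*/2),\qquad j=1,\dots,n-2 .
\end{equation}
Then $g$ points strictly inward on every face of the cube $[0,2\pi]^{n-1}$. On this cube $f_j$ has the sign of $X_j-X_j^*$. Descending induction on $j$, using $dX_j/ds=-f_j(X_j)+o(1)$, shows that every orbit in the cube converges to $X^*$.

The phase gap $X_n$ of the closing link may still pass through a multiple of $2\pi$. Call a point of the open cube \emph{regular} if it has $X_n\notin2\pi\mathbb Z$ and its forward orbit avoids $\{X_n\in2\pi\mathbb Z,\ X_1=X_1^*\}$. The latter set is empty for $n=2$ and has codimension two for $n\ge3$. So almost every point is regular. We will see that along regular orbits, agents $n$ and $1$ pass each other at different radii.

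\begin{theorem}\label{thm:equal}
Let $n\ge2$, let $p$ lie on the unit circle about a fixed beacon, and use unit speeds with \eqref{eq:design} and \eqref{eq:hier}. For almost every initial state there is $\eps_1>0$, depending on that state, such that for $0<\eps<\eps_1$ the solution exists for all $t\ge0$ and converges exponentially to $\Gamma_p$. Consequently, for any absolutely continuous distribution of initial states, the probability of convergence tends to $1$ as $\eps\to0$. If $n\ge3$ and the density is positive everywhere, this probability is less than $1$ for every small $\eps$.
\end{theorem}

\begin{proof}
At $\eps=0$ the agents in \eqref{eq:w} are uncoupled. Only one orbit of $F$ passes through $\zeta=0$, so almost every solution avoids the beacon. Steps 1 and 2 above, applied to a single agent with $w=v=0$, show that almost every solution converges to the counter-clockwise circle. Hence $\xi\to0$ exponentially, and $X$ converges to some $X^0$ by \eqref{eq:amp}. Rotating the initial pose of agent $j$ about the beacon preserves measure and adds a constant to $\vartheta_j$. By Fubini's theorem, $X^0$ is regular for almost every initial state. Meetings of two agents have codimension two, so they occur only from a null set. Fix an initial state outside all these null sets.

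Let $\bar X(s)$ be the orbit of $g$ from $X^0$, and choose $S$ so that $(0,\bar X(S))$ is in the interior of $\mathcal U$. By regularity and compactness there is a small $\eta>0$ such that, whenever $s\in[0,S]$, $|\xi|\le\eta$ and $|X-\bar X(s)|\le\eta$:
\begin{itemize}
\item[(i)] $X$ is in the open cube, and $\rho_j\ge\eta$ for $j<n$;
\item[(ii)] either $\rho_n\ge\eta$, or both $s\ge\eta$ and $|f_1(X_1)|\ge\eta$;
\item[(iii)] $(\xi,X)\in\mathcal U$ if $s=S$.
\end{itemize}
Let $0<\eta'<\eta$. By continuous dependence on $\eps$, there is a fixed time at which $|\xi|+|X-X^0|<\eta'$ for all small $\eps$. Reset this time to $0$. Consider the largest initial subinterval of $[0,S/\eps]$ on which the solution exists and
\begin{equation}\label{eq:boot}
|\xi|\le\eta,\qquad |X-\bar X(\eps t)|\le\eta,\qquad \rho_n\ge\eps^{1/2}(|\xi|+\eps).
\end{equation}
These conditions confine the state to a compact subset of $\mathcal M$. We show that all three inequalities remain strict.

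Since $\dot r_j=\ii r_j+O(|\xi|)$, we have $|\dot\phi_j|\le1+C|\xi|/\rho_j=O(\eps^{-1/2})$. Thus
\[
w_j=\eps f_j(X_j)+O(\eps|\xi|+\eps^{3/2}),\qquad j=1,\dots,n.
\]
By \eqref{eq:amp}, $|\xi(t)|\le C(\eta'e^{-ct}+\eps)$ and $\dot X-\eps g(X)=O(|\xi|^2+\eps|\xi|+\eps^{3/2})$. Gronwall's inequality on $[0,S/\eps]$ gives $|X-\bar X(\eps t)|\le C(\eta'+\eps^{1/2})$. The constants do not depend on $\eta'$. So the first two inequalities in \eqref{eq:boot} are strict once $\eta'$ and $\eps$ are small.

The third is strict when $\rho_n\ge\eta$. Otherwise $t\ge\eta/\eps$ by (ii), and on $[t/2,t]$ both $\xi$ and $\dot X$ are $O(\eps)$. For $t'$ in that interval,
\[
\dot\xi_j(t')=A_+\xi_j(t')-\big(0,\ \eps f_j(X_j(t))\big)+O\big(\eps^{3/2}+\eps^2(t-t')\big).
\]
Variation of constants yields $y_j(t)=-\eps f_j(X_j(t))+O(\eps^{3/2})$. Since $f_n=0$ and $|f_1|\ge\eta$, we get $\rho_n\ge|y_1-y_n|\ge\eta\eps/2$. The right side of the third inequality is $O(\eps^{3/2})$, so it is strict in this case too.

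Hence \eqref{eq:boot} holds up to $t=S/\eps$, and (iii) with Proposition~\ref{prop:local} gives exponential convergence. The limit of the probability follows by dominated convergence. The last assertion follows from Proposition~\ref{prop:collide}(b).
\end{proof}

\section{Conclusion and Future Work}

With unequal speeds and suitable weak coupling, beacon-referenced cyclic pursuit fixes the center, size and shape of any generic formation from almost every initial state, and it tolerates slow motion of the beacon. With equal speeds, three or more agents and beacon-led gains, tangential collisions prevent almost global convergence, although the probability of failure can be made arbitrarily small.

Our results do not decide whether almost global convergence at equal speeds is possible for two agents, or for gains that violate \eqref{eq:led}. The agents here are points, and no minimum separation is guaranteed. An explicit estimate of $\eps_0$, and a global analysis with all links of comparable strength, would be natural next steps.

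\begin{thebibliography}{99}

\bibitem{MBF} J.~A. Marshall, M.~E. Broucke, and B.~A. Francis, ``Formations of vehicles in cyclic pursuit,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~11, 2004.

\bibitem{GJK} K.~S. Galloway, E.~W. Justh, and P.~S. Krishnaprasad, ``Symmetry and reduction in collectives: cyclic pursuit strategies,'' \emph{Proceedings of the Royal Society A}, vol.~469, no.~2158, 2013.

\bibitem{GD15} K.~S. Galloway and B.~Dey, ``Station keeping through beacon-referenced cyclic pursuit,'' arXiv:1503.03388, 2015.

\bibitem{WJK} E.~Wei, E.~W. Justh, and P.~S. Krishnaprasad, ``Pursuit and an evolutionary game,'' \emph{Proceedings of the Royal Society A}, vol.~465, no.~2105, 2009.

\bibitem{GD18} K.~S. Galloway and B.~Dey, ``Collective motion under beacon-referenced cyclic pursuit,'' \emph{Automatica}, vol.~91, 2018; arXiv:1702.05116.

\bibitem{GD19} K.~S. Galloway and B.~Dey, ``Beacon-referenced pursuit for collective motions in three dimensions,'' arXiv:1911.02895, 2019.

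\bibitem{YYH1} Z.~Yao, Y.~Yao, and X.~Hu, ``An emergence-oriented approach to circular formation,'' arXiv:2506.05157, 2025.

\bibitem{YYH2} Z.~Yao, Y.~Yao, and X.~Hu, ``Stability dichotomy of emergence-oriented circular formation,'' arXiv:2612.48852.

\bibitem{CDGG} N.~Ceccarelli, M.~Di~Marco, A.~Garulli, and A.~Giannitrapani, ``Collective circular motion of multi-vehicle systems,'' \emph{Automatica}, vol.~44, 2008.

\bibitem{EM} M.~I. El-Hawwary and M.~Maggiore, ``Distributed circular formation stabilization for dynamic unicycles,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, 2013.

\bibitem{ZLS} R.~Zheng, Y.~Liu, and D.~Sun, ``Enclosing a target by nonholonomic mobile robots with bearing-only measurements,'' \emph{Automatica}, vol.~53, 2015.

\bibitem{Sey} G.~S. Seyboth, J.~Wu, J.~Qin, C.~Yu, and F.~Allg\"ower, ``Collective circular motion of unicycle type vehicles with nonidentical constant velocities,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~1, 2014.

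\bibitem{Sun} Z.~Sun, H.~G. de~Marina, G.~S. Seyboth, B.~D.~O. Anderson, and C.~Yu, ``Circular formation control of multiple unicycle-type agents with nonidentical constant speeds,'' \emph{IEEE Transactions on Control Systems Technology}, vol.~27, no.~1, 2019.

\bibitem{HI} F.~C. Hoppensteadt and E.~M. Izhikevich, \emph{Weakly Connected Neural Networks}. Springer, 1997.

\bibitem{Conley} C.~Conley, \emph{Isolated Invariant Sets and the Morse Index}, CBMS Regional Conference Series in Mathematics, no.~38. American Mathematical Society, 1978.

\bibitem{Benaim} M.~Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Mathematics, vol.~1709. Springer, 1999.

\bibitem{Saari} D.~G. Saari, ``Improbability of collisions in Newtonian gravitational systems,'' \emph{Transactions of the American Mathematical Society}, vol.~162, 1971.

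\bibitem{AP} D.~Angeli and L.~Praly, ``Stability robustness in the presence of exponentially unstable isolated equilibria,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, 2011.

\bibitem{Guelman} M.~Guelman, ``A qualitative study of proportional navigation,'' \emph{IEEE Transactions on Aerospace and Electronic Systems}, vol.~AES-7, 1971.

\bibitem{MK} M.~Mischiati and P.~S. Krishnaprasad, ``The dynamics of mutual motion camouflage,'' \emph{Systems \& Control Letters}, vol.~61, 2012.

\end{thebibliography}

\end{document}
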